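\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Nc}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{The Worst-Case Cost of an On--Off Turbine\\ under Self-Exciting Rainfall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize
\noindent{\bf Abstract} Di Girolami, Ga\"igi, Ly Vath and Scotti model a dam fed by Hawkes rainfall whose turbine is either stopped or running at a fixed power, each switch costing $\kappa$. We find the worst-case order, as $\kappa\to0$, of the value lost relative to a turbine with adjustable power. Throughout, storm sizes have a finite mean and a density of bounded variation, and no minimal outflow is imposed. The loss is then always $O(\kappa^{2/3})$, and it is $O(\kappa)$ for homogeneous Poisson rainfall. Our main result is that the exponent $2/3$ cannot be improved under self-excitation. Suppose that storm sizes are bounded above and away from zero, that self-excitation is positive but weak relative to discounting, that the penalties are convex, smooth and moderate, and that the turbine is powerful enough. Then, from an explicit set of initial states, the loss is of exact order $\kappa^{2/3}$, and every nearly optimal policy switches at least a constant times $\kappa^{-1/3}$ times during one dry spell of fixed length. The reason is that the adjustable turbine follows, at partial load, a target level that increases with the rainfall intensity.
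\par}

\section{Introduction}

A mountain reservoir receives much of its water from storms, and storms come in clusters. A dry spell therefore carries information: the longer it lasts, the less rain the manager should expect. This paper studies how often a turbine must be started and stopped in order to use that information.

We work in the model of Di Girolami, Ga\"igi, Ly Vath and Scotti \cite{DGLS}, which replaces the diffusive inflow of Chevalier et al.\ \cite{CDGGS} by a marked Hawkes process \cite{Haw}. A storm of size $z$ raises the water level by $z$ and the storm intensity by $cz$. The turbine delivers either no power or a fixed power $\Ec$, and each switch costs $\kappa$. Assuming a dynamic programming principle, \cite{DGLS} shows that the value functions are viscosity solutions of a system of variational inequalities. The policies computed there, for a fairly large switching cost, are simple. Production is never stopped once started, and the level at which the spillway opens falls as the intensity rises.

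One would like to turn such simplicity into theorems. Does a bounded number of switches between two storms always suffice? Does the on--off constraint cost only $O(\kappa)$? Does a higher intensity always call for releasing water sooner? We show that all three statements are false in general, and we determine what is true in place of the first two.

Let $v_i^\kappa$ be the value of the dam with initial turbine state $i$, and let $V$ be its value when the power can be chosen freely in $[0,\Ec]$ at no cost. We assume that storm sizes have a density of bounded variation and a finite mean $m$, and that no minimal outflow is imposed. We write $\rho$ for the discount rate. Our results are the following.
\begin{itemize}
\item For all values of the remaining parameters, including supercritical rainfall, $V-v_i^\kappa=O(\kappa^{2/3})$. For homogeneous Poisson rainfall, $V-v_i^\kappa=O(\kappa)$ (Theorem \ref{upper}).
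\item Suppose also that $0<cm<\rho$, that storm sizes are bounded above and away from zero, that the penalty is convex, smooth and not too large, and that $\Ec$ is large enough. On an explicit range of intensities, the adjustable turbine then follows a rule curve that is strictly increasing in the intensity (Theorem \ref{curve}).
\item Under the same conditions, and from an explicit set of initial states, an on--off policy with $N$ switches in the first dry spell loses at least a constant times $(N+1)^{-2}$, before any switching cost is paid. Hence $V-v_i^\kappa$ is of exact order $\kappa^{2/3}$ (Theorem \ref{lower}), and the discounted number of switches of a nearly optimal policy is of exact order $\kappa^{-1/3}$ (Corollary \ref{count}). The dam is fixed as $\kappa\to0$.
\end{itemize}

The mechanism is as follows. At head $x$, keeping one more layer of water costs interest at rate $\rho x$. It also lifts the water of the next storm, which earns at rate $m\ell$ when the intensity is $\ell$. The two balance at $x=m\ell/\rho$. This benefit of head is familiar in hydropower engineering; see Lund and Guzman \cite{LG}. With Poisson rainfall the target is constant, and a stopped turbine holds it exactly. With Hawkes rainfall the target sinks throughout a dry spell, and an on--off turbine can only follow it by a staircase.

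Vanishing switching costs were studied for ordinary differential equations by Capuzzo-Dolcetta and Evans \cite{CE}. For controlled diffusions, Barles and Jakobsen \cite{BJ} obtain the rate $\kappa^{1/3}$. Caponigro et al.\ \cite{CGPT} give upper bounds for total variation penalties in deterministic problems with chattering, and Sager et al.\ \cite{SBD} round relaxed controls with a first-order error in the mesh. Cube-root laws arising from the balance between a fixed cost and a quadratic loss are classical; see Dixit \cite{Dix}. For Hawkes dynamics, Li, Wang and Xi \cite{LWX} have recently proved a dynamic programming principle and the convergence of controls sampled on a time grid. We know of no earlier rate in $\kappa$, and no proof of a partial-load optimal arc, for the dam of \cite{DGLS}.

The difficulty is that the reward between two storms contains the unknown value function, which is not known to be smooth or concave. We use a particular feature of \cite{DGLS}: every storm moves the state in the same direction $(1,c)$, so averaging over the storm size smooths in that direction. Together with the cluster representation of Hawkes and Oakes \cite{HO}, this gives a one-sided bound on a mixed derivative. That bound has the sign needed for randomised rounding to be accurate to second order. For the lower bound, we recover the missing regularity from a transport equation transversal to $(1,c)$, in the spirit of the averaging lemmas of Golse et al.\ \cite{GLPS}.

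Section \ref{model} describes the model, and Section \ref{control} sets up the two control problems. Section \ref{secupper} proves the upper bounds. Section \ref{seclower} constructs the rule curve and proves the lower bound. Section \ref{example} gives an example built on the parameters of \cite{DGLS}, and Section \ref{conclusion} concludes.

\section{The rainfall and the reservoir}\label{model}

Storms occur at times $\Theta_1<\Theta_2<\cdots$ with intensity $\lambda_t$. Their sizes are independent and positive, with density $\pi$, and $Z_t$ is the total size up to time $t$. In place of the level $H_t$ of \cite{DGLS} we use the head $X_t=H_t-h_0$, where $h_0<0$ is the position of the turbine. The bottom of the reservoir is at $x_0=-h_0>0$ and its crest is at $x_1=h^{max}-h_0$.

We choose the unit of energy so that the product $Sg(1-\chi)$ of surface, gravity and efficiency equals one. This divides $\Ec$ and all costs by the same constant. The dynamics become
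\begin{equation}\label{dyn}
dX_t=-\Big(\frac{\Ec u_t}{X_t}+\nu_t\Big)dt+dZ_t,\qquad d\lambda_t=a(b-\lambda_t)\,dt+c\,dZ_t,
\end{equation}
with $(X_0,\lambda_0)=(x,\ell)\in[x_0,x_1)\times[b,\infty)$. Here $u_t$ is the load of the turbine and $\nu_t=\beta_t\sqrt{2gX_t}$ is the spillway flow, with $\beta_t\in[0,\beta^{max}]$. Controls must keep $X_t\ge x_0$, so that nothing is drawn from an empty reservoir. The dam fails at $T=\inf\{t:X_t\ge x_1\}$, at a cost $P$. The running penalties for high and low water are collected in one function $F$ of the head.

We take $a,b,\rho,\Ec>0$ and $c,P,\beta^{max}\ge0$. The following assumptions hold throughout the paper.
\begin{description}
\item[(A1)] $F$ is nonnegative and Lipschitz on $[x_0,x_1]$.
\item[(A2)] The density $\pi$, extended by zero, has bounded variation on $\R$, and its mean $m$ is finite.
\item[(A3)] No minimal outflow is imposed; that is, $\mu=0$ in the notation of \cite{DGLS}.
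\end{description}
We write $\pi'(dz)$ for the distributional derivative of $\pi$, which is a finite signed measure, and $\|\pi'\|$ for its total variation. The letter $C$ denotes constants that may change from line to line and never depend on $\kappa$.

\section{The two control problems}\label{control}

Nothing is observed between storms, so we describe controls in the usual way for piecewise deterministic processes \cite{Dav}. A \emph{plan} from $x$ is a pair $p=(u,\beta)$ of measurable functions on $[0,\infty)$, with values in $[0,1]$ and $[0,\beta^{max}]$, whose \emph{path}
\[
\dot\xi=-\Ec u/\xi-\nu,\qquad \nu=\beta\sqrt{2g\xi},\qquad \xi(0)=x,
\]
satisfies $\xi\ge x_0$. A plan is \emph{on--off} if $u$ takes values in $\{0,1\}$ and has finitely many jumps on bounded intervals. A \emph{strategy} $\alpha$ chooses a plan at time $0$ and after each storm, and follows it until the next storm. Each choice is a universally measurable function of the storm times and sizes seen so far. By (A3), the set of strategies does not depend on $\ell$. Put
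\[
J^0(\alpha)=\E\Big[\int_0^Te^{-\rho t}\big(\Ec u_t-F(X_t)\big)dt-Pe^{-\rho T}\Big],\qquad V(x,\ell)=\sup_\alpha J^0(\alpha).
\]

An on--off strategy is one that uses only on--off plans. Given the initial turbine state $i\in\{0,1\}$, let $\tau_k$ be its switching times, including any switch at time $0$ or at a storm. The problem of \cite{DGLS} is
\[
v_i^\kappa(x,\ell)=\sup_{\alpha\text{ on--off}}J^\kappa(\alpha),\qquad J^\kappa(\alpha)=J^0(\alpha)-\kappa\,\Nc(\alpha),\qquad \Nc(\alpha)=\E\sum_{\tau_k<T}e^{-\rho\tau_k}.
\]
We set $V=v_i^\kappa=-P$ for $x\ge x_1$. Keeping everything closed shows that
\begin{equation}\label{trivial}
V\ge-\max(P,\|F\|_\infty/\rho),
\end{equation}
and the same bound, lowered by $\kappa$, holds for $v_i^\kappa$. Since $v_i^\kappa\le V\le\Ec/\rho$, the \emph{loss} $\Delta_i=V-v_i^\kappa$ is nonnegative and bounded.

\subsection{Dynamic programming at the first storm}

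Before the first storm, the intensity and the discounted probability of no storm are
\[
\lambda(t)=b+(\ell-b)e^{-at},\qquad D(t)=\exp\Big(-\int_0^t(\rho+\lambda(r))\,dr\Big).
\]
Since $\int_0^\infty D(\rho+\lambda)\,dt=1$, we have
\begin{equation}\label{contr}
\int_0^\infty D(t)\lambda(t)\,dt\le\frac{\ell}{\rho+\ell}.
\end{equation}
Define $\Mc\phi(x,\ell)=\int\phi(x+z,\ell+cz)\pi(z)\,dz$ and
\[
K(x,\ell)=\ell\,\Mc V(x,\ell)-F(x),\qquad R(p)=\int_0^\infty D(t)\big[\Ec u(t)+K(\xi(t),\lambda(t))\big]dt.
\]

\begin{Proposition}\label{dpp}
We have $V(x,\ell)=\sup_pR(p)$, and $J^0(\alpha)\le R(p)$ whenever $p$ is the first plan of $\alpha$. Moreover,
\begin{equation}\label{losseq}
\Delta_i(x,\ell)=\inf_{p\text{ on--off}}\Big\{V(x,\ell)-R(p)+\kappa\sum_kD(\tau_k)+\int_0^\infty D(t)\lambda(t)\,\Mc\Delta_{u(t)}(\xi(t),\lambda(t))\,dt\Big\},
\end{equation}
where the $\tau_k$ are the switching times of $p$ from the state $i$.
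\end{Proposition}

\begin{proof}
We use the following result \cite[Chapter 9, in particular Propositions 9.8 and 9.19]{BS}. In a Borel Markov decision model with nonnegative costs, the optimal total cost is universally measurable, satisfies the optimality equation, and is approached by nonrandomised Markov policies.

Observed at the storm times, each of our problems is such a model. The actions are the plans, which form a Borel subset of $L^1(e^{-t}dt)^2$, and discounting is killing at rate $\rho$. The quantity $\Ec/\rho-J^\kappa$ is the total of a running cost $\Ec(1-u)+F$, a cost $\kappa$ per switch, and a cost $P+\Ec/\rho$ at failure. All of these are nonnegative. The optimality equation for $V$ is the first claim, and conditioning on the first storm gives the second. Subtracting the optimality equation for $v_i^\kappa$ from $V$ gives \eqref{losseq}.
\end{proof}

\subsection{Regularity}

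\begin{Lemma}\label{regl}
There is $C$ such that, for every $x\ge x_0$, the function $V(x,\cdot)$ is bounded by $C$ and $C$-Lipschitz on $[b,\infty)$, and $V(x,\ell)+C\ell^2$ is convex in $\ell$. If $cm<\rho$, the same holds on each bounded interval $[b,\Lambda]$ with a constant independent of $\Ec$.
\end{Lemma}

\begin{proof}
By the cluster representation \cite{HO}, the storms can be generated as follows. Immigrants arrive at rate $b$. A further $Y$ immigrants arrive at independent exponential times of rate $a$, where $Y$ is Poisson with mean $s=(\ell-b)/a$. Every storm of size $z$ has a Poisson number of children with mean $cz/a$, after independent exponential delays of rate $a$.

Fix $x<x_1$ and a strategy. Its realised payoff is a function of the storm times and sizes alone. Its expectation $j_n$ given $Y=n$ therefore does not depend on $\ell$, and
\[
J^0=\E j_Y,\qquad \partial_sJ^0=\E[j_{Y+1}-j_Y],\qquad \partial_s^2J^0=\E[j_{Y+2}-2j_{Y+1}+j_Y].
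\]
Since $|j_n|\le P+(\Ec+\|F\|_\infty)/\rho$, these three quantities are bounded uniformly in the strategy. Taking the supremum proves the first claim.

For the second claim, note that $\Ec u\le-\frac{d}{dt}\xi^2/2$. Thus at most $x_1^2/2$ units of energy are produced between two storms. The children of a storm have expected discounted number $cm/(a+\rho)<1$. Summing over generations,
\[
|j_n|\le P+\frac{\|F\|_\infty}{\rho}+\frac{x_1^2}{2}\Big(1+\frac{b/\rho+n}{1-cm/(a+\rho)}\Big).
\]
This bound does not involve $\Ec$, and the same argument applies for bounded $s$.
\end{proof}

\begin{Lemma}\label{mixed}
Fix $\Lambda\ge b$. The function $K$ is bounded and Lipschitz on $[x_0,x_1)\times[b,\Lambda]$. There is a bounded Borel function $k$ such that $k(\cdot,\ell)=\partial_xK(\cdot,\ell)$ almost everywhere for each $\ell$, and
\begin{equation}\label{onesided}
k(x,\ell')-k(x,\ell)\le C(\ell'-\ell)\qquad\text{for all }x\text{ and }b\le\ell\le\ell'\le\Lambda.
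\end{equation}
If $cm<\rho$ and the storm sizes are bounded, the bound on $K$ and its Lipschitz constant can be chosen independently of $\Ec$.
\end{Lemma}

\begin{proof}
By Lemma \ref{regl}, $\Mc V$ is bounded and Lipschitz in $\ell$. For $\varepsilon>0$, a shift of the variable $z$ gives
\begin{align*}
\Mc V(x+\varepsilon,\ell)-\Mc V(x,\ell)={}&\int\big[V(x+z,\ell+cz-c\varepsilon)-V(x+z,\ell+cz)\big]\pi(z-\varepsilon)\,dz\\
&+\int V(x+z,\ell+cz)\big[\pi(z-\varepsilon)-\pi(z)\big]dz.
\end{align*}
Only $z\ge\varepsilon$ contributes to the first integral, and $\int|\pi(z-\varepsilon)-\pi(z)|dz\le\varepsilon\|\pi'\|$. Both integrals are therefore at most $C\varepsilon$ in absolute value. This proves the claims on $K$, including the last one.

The second integral is $C\varepsilon$-Lipschitz in $\ell$. The first becomes nonincreasing in $\ell$ after subtracting $C\varepsilon\ell$, because $f(\ell-c\varepsilon)-f(\ell)$ is nonincreasing when $f$ is convex. Hence
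\[
d(x,\ell)=\limsup_{n\to\infty}n\big[\Mc V(x+1/n,\ell)-\Mc V(x,\ell)\big]
\]
is bounded, and $d(x,\ell)-C\ell$ is nonincreasing in $\ell$. Take $k=\ell d-F'$, with a bounded Borel version of $F'$.
\end{proof}

\section{Upper bounds on the loss}\label{secupper}

A \emph{stop} of an on--off plan is a maximal interval on which $u=0$. We round a plan by keeping the order in which the water is released and moving only its idle time.

\begin{Proposition}\label{round}
Fix $\Lambda\ge b$. There is $C$ with the following property. For every initial state with $\ell\le\Lambda$, every plan $p$ and every $\delta>0$, there is an on--off plan $p'$ whose stops all last at least $\delta$ and which satisfies
\[
R(p')\ge R(p)-C\delta^2.
\]
If $\ell=b$, there is an on--off plan $p'$ with $R(p')\ge R(p)$ that runs on an initial interval, possibly empty, and then stops for good.
\end{Proposition}

\begin{proof}
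Sending spilled water through any unused capacity of the turbine leaves the path unchanged and does not decrease $R$. We may therefore assume that $\nu=0$ wherever $u<1$.

Let $s(t)=\int_0^tu$ be the running time, and let $\bar s=s(\infty)\le x_1^2/(2\Ec)$. For $0\le s<\bar s$, put
\[
t(s)=\inf\{t:s(t)>s\},\qquad \iota(s)=t(s)-s,\qquad y(s)=\xi(t(s)).
\]
The idle time $\iota$ is finite, nonnegative and nondecreasing. Since $\dot\xi=-u(\Ec/\xi+\nu)$, a change of variables gives
\[
\xi(t)=y(s(t)),\qquad \dot y(s)=-\Ec/y(s)-\beta(t(s))\sqrt{2gy(s)},
\]
where $y$ is extended to $\bar s$ by continuity. In particular, $y$ is decreasing and bi-Lipschitz, so
\[
K(\xi(r),\lambda(r))=K(x,\lambda(r))+\int_0^{s(r)}k(y(s),\lambda(r))\,\dot y(s)\,ds.
\]
Fubini's theorem now yields
\begin{equation}\label{layers}
R(p)=\int_0^\infty D(t)K(x,\lambda(t))\,dt+\int_0^{\bar s}\Gamma\big(s,s+\iota(s)\big)\,ds,
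\end{equation}
where
\[
\Gamma(s,t)=\Ec D(t)+\dot y(s)\int_t^\infty D(r)k(y(s),\lambda(r))\,dr.
\]

We have $\partial_t\Gamma=D\phi$, with
\[
\phi(s,t)=-\Ec(\rho+\lambda(t))+|\dot y(s)|\,k(y(s),\lambda(t)).
\]
This function is bounded. Since $\lambda$ is nonincreasing and Lipschitz, \eqref{onesided} gives $\phi(s,t')-\phi(s,t)\ge-C(t'-t)$ for $t<t'$. The same inequality holds for $D\phi$, because $D$ is positive, bounded and Lipschitz. Hence $\Gamma(s,t)+Ct^2$ is convex in $t$, with $C$ independent of $s$ and of the plan.

Let $U$ be uniform on $[0,1)$, and set
\[
\iota_U(s)=\delta\big\lfloor\iota(s)/\delta+U\big\rfloor.
\]
This is nonnegative and nondecreasing in $s$. It has mean $\iota(s)$ and variance at most $\delta^2/4$. Let $p_U$ be the plan that runs at full load at the times $s+\iota_U(s)$, $s<\bar s$, with spillway opening $\beta(t(s))$, and keeps everything closed at all other times. It is an on--off plan whose stops last at least $\delta$. It has the same function $y$, so \eqref{layers} holds for $p_U$ with $\iota_U$ in place of $\iota$. By Jensen's inequality,
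\[
\E R(p_U)\ge R(p)-C\bar s\,\delta^2/4.
\]
Some value of $U$ therefore gives the required plan.

If $\ell=b$, then $\Gamma(s,s+\iota)=e^{-(\rho+b)\iota}\,\Gamma(s,s)$. The function $e^{-(\rho+b)\iota(s)}$ is nonincreasing with values in $[0,1]$, so it is an average of indicators of initial intervals. The last integral in \eqref{layers} is thus at most $\max_{s^*\le\bar s}\int_0^{s^*}\Gamma(s,s)\,ds$. This is the corresponding integral for the plan that follows $y$ without a pause until $s^*$ and then stops.
\end{proof}

\begin{Theorem}\label{upper}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] For every $\Lambda\ge b$ there is $C$ such that $0\le V-v_i^\kappa\le C\kappa^{2/3}$ for all $i$ and $x$, all $\ell\le\Lambda$ and all $\kappa\in(0,1]$. In particular, $v_i^0=V$.
\item[(ii)] If $c=0$, then $V(x,b)-v_i^\kappa(x,b)\le2(1+b/\rho)\kappa$ for all $i$, $x$ and $\kappa$.
\end{enumerate}
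\end{Theorem}

\begin{proof}
The outflow never exceeds $\bar q=\Ec/x_0+\beta^{max}\sqrt{2gx_1}$. Let $L=\max(\Lambda,b+c\bar q/a)$. Storms do not change $\lambda_t-cX_t$. Between storms its derivative is at most $c\bar q-a(\lambda_t-b)$, which is nonpositive when $\lambda_t\ge L$. The bounded set
\[
\{(x,\ell):x_0\le x<x_1,\ b\le\ell\le L+cx\}
\]
is therefore invariant until failure. Let $M$ be the supremum of $\max(\Delta_0,\Delta_1)$ on this set.

For the first plan $p'$ of Proposition \ref{round}, the $n$th stop begins no earlier than $(n-1)\delta$. Hence
\[
\sum_kD(\tau_k)\le1+\frac{2}{1-e^{-\rho\delta}}\le3+\frac{2}{\rho\delta}.
\]
Apply that proposition, with $L+cx_1$ in place of $\Lambda$, to plans with $R(p)$ arbitrarily close to $V$. By \eqref{losseq} and \eqref{contr},
\[
M\le C\delta^2+\kappa\Big(3+\frac2{\rho\delta}\Big)+\frac{L+cx_1}{\rho+L+cx_1}\,M.
\]
Taking $\delta=\kappa^{1/3}$ proves (i).

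For (ii), the intensity stays equal to $b$, and the second plan of Proposition \ref{round} switches at most twice. The supremum $M$ of the loss over $\{\ell=b\}$ then satisfies $M\le2\kappa+bM/(\rho+b)$.
\end{proof}

\section{The rule curve and the lower bound}\label{seclower}

We now add two assumptions.
\begin{description}
\item[(B1)] The storm sizes lie in $[z_1,z_2]$, with $0<z_1<z_2<x_1-x_0$, and $0<cm<\rho$.
\item[(B2)] $F$ is convex, $F'$ is Lipschitz, and $\|F\|_\infty/\rho<P+(x_1^2-x_0^2)/2$.
\end{description}
The last inequality says that paying the largest penalty forever costs less than failing and losing the energy of a full reservoir. Put
\[
\psi(x)=\rho x+F'(x),
\]
and extend $\psi$ continuously to $\R$ with slope $\rho$. Its slopes lie between $\rho$ and its Lipschitz constant $L_\psi$.

In Sections \ref{subcurve} and \ref{sublower}, all data other than $\Ec$ and $\kappa$ are fixed, and \emph{constants do not depend on $\Ec$}.

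\subsection{The optimal plan of the adjustable turbine}\label{subcurve}

Without the spillway, the heads that a plan can reach at time $t$ form the interval $[\underline\xi(t),x]$, where
\[
\underline\xi(t)=\max\Big(x_0,\sqrt{(x^2-2\Ec t)^+}\Big).
\]
We have $\underline\xi(t)=x_0$ for $t\ge t_{\Ec}:=x_1^2/(2\Ec)$.

\begin{Theorem}\label{curve}
Assume (A1)--(A3), (B1) and (B2). Let $\bar\ell>b$ satisfy $m\bar\ell<\psi(x_1-z_2)$. There are $\Ec_0$ and $C$ such that, for each $\Ec\ge\Ec_0$, there is a Lipschitz function $\zeta$ on $[b,\bar\ell]$ with the following properties.
\begin{enumerate}
\item[(i)] $|\psi(\zeta(\ell))-m\ell|\le C/\Ec$, and $m/(4L_\psi)\le\zeta'\le4m/\rho$ almost everywhere.
\item[(ii)] From every state with $\ell\le\bar\ell$, the functional $R$ has a unique maximiser. It keeps the spillway closed, and its path $\bar\xi(t)$ is the point of $[\underline\xi(t),x]$ nearest to $\zeta(\lambda(t))$.
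\item[(iii)] Every plan $p$ from such a state satisfies
\begin{equation}\label{growth}
V(x,\ell)-R(p)\ge\frac\rho4\int_{t_{\Ec}}^\infty D\,(\xi-\bar\xi)^2\,dt+\frac12\int_0^\infty D\,\xi\nu\,dt.
\end{equation}
\end{enumerate}
\end{Theorem}

Thus, unless the reservoir is empty, the turbine runs at full load above the curve $x=\zeta(\ell)$ and is stopped below it. On the curve it runs at the partial load $a(\ell-b)\zeta\zeta'/\Ec$. Where the penalty vanishes, $\zeta(\ell)=m\ell/\rho+O(1/\Ec)$.

\begin{proof}
We use Lemmas \ref{regl} and \ref{mixed} with $\Lambda=\psi(x_1)/m+cz_2$, and we enlarge $\Ec_0$ finitely many times.

\medskip\noindent\emph{Step 1: a tracking problem.}
Let $W=V-x^2/2$, also for $x\ge x_1$, and let $G=K-(\rho+\ell)x^2/2$. Along any plan, $\Ec u=-\frac d{dt}(\xi^2/2)-\xi\nu$. Integration by parts gives
\begin{equation}\label{track}
R(p)-\frac{x^2}2=\int_0^\infty D\big[G(\xi,\lambda)-\xi\nu\big]dt.
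\end{equation}
So $W$ is the value function of a deterministic control problem. For every $t>0$,
\begin{equation}\label{detdpp}
W(x,\ell)=\sup_p\Big\{\int_0^tD\big[G(\xi,\lambda)-\xi\nu\big]dr+D(t)W(\xi(t),\lambda(t))\Big\}.
\end{equation}
On $[x_0,x_1)\times[b,\Lambda]$, the function $G$ is bounded and Lipschitz, and $W$ is bounded and Lipschitz in $\ell$, uniformly in $\Ec$. Expanding $(x+z)^2$ in $\Mc V$ shows that, for each $\ell$ and almost every $x$,
\begin{equation}\label{Gx}
\partial_xG=m\ell-\psi(x)+\ell\,\partial_x\Mc W.
\end{equation}

Let $x_0\le x<x'<x_1$ and $\ell\le\Lambda$. At full load, the head falls from $x'$ to $x$ in time at most $x_1(x'-x)/\Ec$. Using this control in \eqref{detdpp} gives
\begin{equation}\label{rundown}
W(x',\ell)-W(x,\ell)\ge-C(x'-x)/\Ec.
\end{equation}
By \eqref{rundown}, \eqref{trivial} and (B2), for large $\Ec$ and all $x<x_1$,
\begin{equation}\label{crest}
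W(x,\ell)\ge-\max\Big(P,\frac{\|F\|_\infty}\rho\Big)-\frac{x_0^2}2-\frac C\Ec\ge-P-\frac{x_1^2}2.
\end{equation}

\medskip\noindent\emph{Step 2: monotonicity above the target.}
Let
\[
\Rc=\{(x,\ell):x_0\le x<x_1,\ \ell\ge b,\ \psi(x)\ge m\ell\}.
\]
Lowering $\ell$ keeps a point in $\Rc$. So does any storm that the dam survives, because
\begin{equation}\label{invariance}
\psi(x+z)-m(\ell+cz)\ge\psi(x)-m\ell+\eta,\qquad \eta:=(\rho-cm)z_1>0.
\end{equation}
Define
\[
\omega=\sup\{W(x',\ell)-W(x,\ell):(x,\ell)\in\Rc,\ x\le x'<x_1\}\in[0,\infty).
\]
For such $x,x',\ell$ and every $z\in[z_1,z_2]$, we have
\[
W(x'+z,\ell+cz)-W(x+z,\ell+cz)\le\omega.
\]
If $x'+z<x_1$, this follows from \eqref{invariance}. Otherwise the left side is nonpositive, by \eqref{crest} and the formula $W=-P-x^2/2$ above the crest. Integrating in $z$ and using \eqref{Gx}, we obtain
\begin{equation}\label{Momega}
\Mc W(x',\ell)-\Mc W(x,\ell)\le\omega,\qquad G(x',\ell)-G(x,\ell)\le\ell\omega.
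\end{equation}

Take any plan from $x'$. From $x$, keep everything closed until the path of that plan reaches $x$, if it ever does, and copy the plan afterwards. Since $(x,\lambda(t))\in\Rc$ for all $t$, \eqref{track}, \eqref{Momega} and \eqref{contr} give $\omega\le\Lambda\omega/(\rho+\Lambda)$. Hence $\omega=0$.

Consequently, $W$ and $\Mc W$ are nonincreasing in $x$ on $\Rc$. Two points of $\Rc$ can be joined within $\Rc$ by first lowering the larger intensity and then changing the head. With \eqref{rundown}, this shows that $W$ is Lipschitz on $\Rc$, uniformly in $\Ec$. Moreover, $-C/\Ec\le\partial_xW\le0$ almost everywhere on $\Rc$.

\medskip\noindent\emph{Step 3: averaging over the storm size.}
Consider an interior point of $\Rc$ at which $W$ is differentiable. Subtract $W(x,\ell)$ in \eqref{detdpp}, divide by $t$ and let $t\to0$. The displacement is $O(t)$ uniformly over plans, so
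\[
(\rho+\ell)W=G-a(\ell-b)\partial_\ell W+\sup_{u,\beta}\Big\{-\frac{\Ec u}{x}\partial_xW-\beta\sqrt{2gx}\,(x+\partial_xW)\Big\}.
\]
For large $\Ec$ we have $-x_0<\partial_xW\le0$, and the supremum is attained at $u=1$, $\beta=0$. Write $\partial=\partial_x+c\,\partial_\ell$ for the derivative in the direction of the storms. Eliminating $\partial_\ell W$ gives, almost everywhere on $\Rc$,
\[
\theta\,\partial_xW=G-(\rho+\ell)W-\frac{a(\ell-b)}c\,\partial W,\qquad \theta:=\frac\Ec x-\frac{a(\ell-b)}c.
\]
For large $\Ec$, the function $1/\theta$ and its derivatives up to order two are $O(1/\Ec)$ on $[x_0,x_1]\times[b,\Lambda]$. Therefore
\[
\partial_xW=A+\partial(BW),\qquad B=-\frac{a(\ell-b)}{c\,\theta},\qquad A=\frac{G-(\rho+\ell)W}{\theta}-W\,\partial B,
\]
where $A$ and $BW$ have supremum norms and Lipschitz constants $O(1/\Ec)$ on $\Rc$.

Now let
\[
\Qc=\{(x,\ell):x_0\le x<x_1-z_2,\ \ell\ge b,\ \psi(x)>m\ell-\eta\}.
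\]
By \eqref{invariance}, every storm sends $\Qc$ into $\Rc$. Fubini's theorem and an integration by parts in $z$ give, almost everywhere on $\Qc$,
\begin{equation}\label{average}
\partial_x\Mc W(x,\ell)=\Mc A(x,\ell)-\int_{[z_1,z_2]}(BW)(x+z,\ell+cz)\,\pi'(dz).
\end{equation}
The right side has supremum norm and Lipschitz constant $O(1/\Ec)$ on $\Qc$. Since it is continuous and $\Mc W$ is Lipschitz, \eqref{average} holds everywhere on $\Qc$, with a right derivative at $x_0$. By \eqref{Gx},
\[
\partial_xG(x,\ell)=\Phi(x,\ell):=m\ell-\psi(x)+r(x,\ell)\qquad\text{on }\Qc,
\]
where $r$ has supremum norm and Lipschitz constant at most $C/\Ec$. Extend $r$ to $\R^2$ with the same bounds.

\medskip\noindent\emph{Step 4: the curve.}
For large $\Ec$, the slopes of $\Phi$ lie in $[-2L_\psi,-\rho/2]$ in the variable $x$ and in $[m/2,2m]$ in the variable $\ell$. Let $\zeta(\ell)$ be the unique zero of $\Phi(\cdot,\ell)$ in $\R$. Then (i) holds.

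We claim that, for each $\ell\in[b,\bar\ell]$ and almost every $x\in[x_0,x_1)$,
\begin{equation}\label{unimodal}
(\zeta(\ell)-x)\,\partial_xG(x,\ell)\ge\frac\rho2(\zeta(\ell)-x)^2.
\end{equation}
On $\Qc$, this follows from the slopes of $\Phi$. Outside $\Qc$ there are two cases.

If $x\ge x_1-z_2$, then $\psi(x)-m\ell\ge\psi(x_1-z_2)-m\bar\ell>0$. Step 2 gives $\partial_xG\le m\ell-\psi(x)$. By (i), for large $\Ec$ we have $x>\zeta$ and $\partial_xG\le\frac12(\psi(\zeta)-\psi(x))$.

If $x<x_1-z_2$, then $m\ell-\psi(x)\ge\eta$. Now \eqref{rundown} gives $\partial_xG\ge m\ell-\psi(x)-C/\Ec$. By (i), for large $\Ec$ we have $x<\zeta$ and $\partial_xG\ge\frac12(\psi(\zeta)-\psi(x))$.

In both cases, \eqref{unimodal} follows from $\psi'\ge\rho$. Integrating it shows that
\begin{equation}\label{quad}
G(y',\ell)-G(y,\ell)\ge\frac\rho4(y-y')^2
\end{equation}
whenever $y,y'\in[x_0,x_1)$ and $y'$ lies between $y$ and $\zeta(\ell)$.

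\medskip\noindent\emph{Step 5: verification.}
The function $\bar\xi=\max(\underline\xi,\min(x,\zeta(\lambda)))$ is Lipschitz and nonincreasing, and it starts at $x$. At almost every time, $-\frac d{dt}\bar\xi^2/2$ equals $0$, $\Ec$ or $a(\lambda-b)\bar\xi\,\zeta'(\lambda)$. The last quantity lies in $[0,\Ec]$ for large $\Ec$. Hence $\bar\xi$ is the path of a plan $\bar p$ with closed spillway.

Let $p$ be any plan. Put $\tilde\xi=\max(\xi,\underline\xi)$ and $\Sigma=\int_0^{t_\Ec}\xi\nu\,dt$. We have $\tilde\xi=\xi$ after $t_\Ec$. Before $t_\Ec$, the inequality $\xi(t)^2\ge x^2-2\Ec t-2\Sigma$ gives $0\le\tilde\xi-\xi\le\Sigma/x_0$. Since $\tilde\xi(t)\in[\underline\xi(t),x]$, the point $\bar\xi(t)$ lies between $\tilde\xi(t)$ and $\zeta(\lambda(t))$. By \eqref{track}, \eqref{quad} and the Lipschitz bound on $G$,
\[
R(\bar p)-R(p)\ge\frac\rho4\int_0^\infty D\,(\tilde\xi-\bar\xi)^2dt+\int_0^\infty D\,\xi\nu\,dt-Ct_\Ec\Sigma.
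\]
For large $\Ec$ we have $Ct_\Ec\le D(t_\Ec)/2$, so $Ct_\Ec\Sigma$ is at most half of the second integral. Thus $\bar p$ maximises $R$, and \eqref{growth} holds. Any other maximiser must have $\nu=0$, and then $\xi=\tilde\xi=\bar\xi$.
\end{proof}

\subsection{The lower bound}\label{sublower}

Let $\mathcal O$ be the set of states $(x,\ell)$ with $x<x_1$ such that
\begin{equation}\label{O}
\max\big(\psi(x_0),mb\big)<\min\big(\psi(x),m\ell\big),\qquad m\ell<\psi(x_1-z_2).
\end{equation}
The first condition says that, during a long dry spell, the target sweeps through heads between $x_0$ and $x$. The second keeps the target more than one storm below the crest.

\begin{Theorem}\label{lower}
Assume (A1)--(A3), (B1) and (B2), and let $\Kc\subset\mathcal O$ be compact. There are $\Ec_0,t_*,\gamma>0$ such that the following hold for all $\Ec\ge\Ec_0$ and $i\in\{0,1\}$.
\begin{enumerate}
\item[(i)] Let $\alpha$ be an on--off strategy from $(x,\ell)\in\Kc$ whose first plan has $N$ switches in $[0,t_*]$. Then
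\[
J^0(\alpha)\le V(x,\ell)-\frac{\gamma}{(N+1)^2}.
\]
In particular, no on--off strategy from $(x,\ell)$ is optimal when $\kappa=0$.
\item[(ii)] For all $(x,\ell)\in\Kc$ and $\kappa\in(0,1]$,
\[
V(x,\ell)-v_i^\kappa(x,\ell)\ge\gamma\,\kappa^{2/3}.
\]
\item[(iii)] The bound in (ii) also holds at every state $(x,b)$ such that $(y+z,b+cz)\in\Kc$ for all $y\in[x_0,x]$ and $z\in[z_1,z_2]$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Apply Theorem \ref{curve} with $\bar\ell=\max_\Kc\ell$. Choose $\ell_1$ and $\ell_2$ such that
\[
\max\big(\psi(x_0),mb\big)<m\ell_1<m\ell_2<\min_{\Kc}\min\big(\psi(x),m\ell\big).
\]
The time interval $\mathcal T=\{t:\ell_1\le\lambda(t)\le\ell_2\}$ has length $a^{-1}\log\frac{\ell_2-b}{\ell_1-b}$. It lies in an interval $[t_0,t_*]$, with $t_0>0$, that is the same for all initial states in $\Kc$. On $[0,t_*]$ we have $D\ge D_*:=e^{-(\rho+\bar\ell)t_*}$.

For large $\Ec$, we have $t_\Ec\le t_0$ and $x_0<\zeta(\lambda(t))<x$ on $\mathcal T$. Thus $\bar\xi=\zeta(\lambda)$ there. By Theorem \ref{curve}(i), again for large $\Ec$,
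\[
\sigma\le-\frac{d\bar\xi}{dt}\le\frac\Ec{x_1}-\sigma\quad\text{a.e. on }\mathcal T,\qquad \sigma:=\frac{ma(\ell_1-b)}{4L_\psi}.
\]

Let $p$ be an on--off plan with $N$ switches in $[0,t_*]$, and put $w=\xi-\bar\xi$. The switches divide $\mathcal T$ into at most $N+1$ intervals. On each such interval $I$, either the turbine runs and $\dot w\le-\sigma$, or it is stopped and $\dot w\ge\sigma-\nu$.

Suppose first that $\int_I\nu\le\sigma|I|/4$. In either case, $|w(t+|I|/2)-w(t)|\ge\sigma|I|/4$ for $t$ in the first half of $I$. Hence $w(t)^2+w(t+|I|/2)^2\ge\sigma^2|I|^2/32$, and
\[
\int_Iw^2\,dt\ge\frac{\sigma^2|I|^3}{64}.
\]
Otherwise,
\[
\int_I\xi\nu\,dt\ge\frac{x_0\sigma|I|}4\ge\frac{x_0\sigma|I|^3}{4|\mathcal T|^2}.
\]
By convexity, $\sum_I|I|^3\ge|\mathcal T|^3/(N+1)^2$. It follows from \eqref{growth} that
\begin{equation}\label{tradeoff}
V(x,\ell)-R(p)\ge\frac{\gamma_1}{(N+1)^2},\qquad \gamma_1=D_*\min\Big(\frac{\rho\sigma^2|\mathcal T|^3}{256},\frac{x_0\sigma|\mathcal T|}{8}\Big).
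\end{equation}
With Proposition \ref{dpp}, this proves the inequality in (i). The last claim in (i) follows because $v_i^0=V$.

By \eqref{losseq} and \eqref{tradeoff},
\[
\Delta_i(x,\ell)\ge\inf_{N\ge0}\Big\{\frac{\gamma_1}{(N+1)^2}+\kappa D_*N\Big\}.
\]
If $N\le\kappa^{-1/3}$, the first term is at least $\gamma_1\kappa^{2/3}/4$. Otherwise the second is at least $D_*\kappa^{2/3}$. This proves (ii), with the constant $\gamma_2=\min(\gamma_1/4,D_*)$.

In (iii), the first storm sends the state into $\Kc$, whatever the plan. The last term of \eqref{losseq} is therefore at least $\frac b{\rho+b}\gamma_2\kappa^{2/3}$. The constant $\gamma=b\gamma_2/(\rho+b)$ works for all three statements.
\end{proof}

\subsection{The number of switches}

Call an on--off strategy \emph{nearly optimal} if $J^\kappa(\alpha)\ge v_i^\kappa-\kappa$. Such strategies exist for every $\kappa>0$, and they include all optimal ones. From now on, constants may again depend on $\Ec$.

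\begin{Corollary}\label{count}
In the setting of Theorem \ref{lower}, fix $\Ec\ge\Ec_0$ and an initial state covered by (ii) or (iii). There is $C$ such that, for all sufficiently small $\kappa>0$, every nearly optimal strategy satisfies
\[
C^{-1}\kappa^{-1/3}\le\Nc(\alpha)\le C\kappa^{-1/3}.
\]
If the initial state is in $\Kc$, the strategy switches at least $C^{-1}\kappa^{-1/3}$ times in $[0,t_*]$ on the event $\{\Theta_1>t_*\}$, whose probability is positive and independent of $\kappa$.

By contrast, under (A1)--(A3) with $c=0$ and $\ell=b$, every nearly optimal strategy satisfies $\Nc(\alpha)\le3+2b/\rho$, for every $\kappa>0$.
\end{Corollary}

\begin{proof}
We have $\kappa\Nc=J^0-J^\kappa\le V-v_i^\kappa+\kappa$, so both upper bounds follow from Theorem \ref{upper}. The same theorem gives $C_1$ such that
\[
J^0\ge J^\kappa\ge V-C_1\kappa^{2/3}.
\]
For a state in $\Kc$, Theorem \ref{lower}(i) then yields $N+1\ge(\gamma/C_1)^{1/2}\kappa^{-1/3}$. Finally, choose $M>1$ with $\gamma M^{2/3}\ge C_1+1$. For $\kappa\le1/M$,
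\[
(M-1)\kappa\,\Nc=J^\kappa-J^{M\kappa}\ge\gamma(M\kappa)^{2/3}-C_1\kappa^{2/3}\ge\kappa^{2/3}.\qedhere
\]
\end{proof}

\section{An example}\label{example}

We keep the geometry, penalties and rates of \cite[Section 5.2]{DGLS}. In our notation,
\[
x_0=1,\quad x_1=101,\quad a=0.3,\quad b=0.01,\quad\rho=0.2,\quad P=0,\quad\beta^{max}=1.2.
\]
After division by $Sg(1-\chi)=9.3157$, the penalty is
\[
F(x)=\frac{10^{-3}}{2\cdot9.3157}\Big[\big((x-81)^+\big)^2+\big((51-x)^+\big)^2\Big].
\]
We remove the minimal outflow and leave $\Ec$ free. We replace the three storm sizes $10$, $15$ and $20$ by the uniform law on $[10,20]$, so that $m=15$. We take $c=0.01$ or $c=0.001$, two of the values in the sensitivity study of \cite{DGLS}.

Then $cm\le0.15<\rho$ and $\|F\|_\infty<0.14$, so (A1)--(A3), (B1) and (B2) hold. Start from $\ell=b$ and any head $x<81$, that is, any level below the danger threshold. The state $(x',\ell')$ after the first storm lies in the compact set
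\[
11\le x'\le x+20,\qquad 0.3\le m\ell'\le3.15.
\]
This set lies in $\mathcal O$, because $x+20<101$ and
\[
\max(\psi(1),mb)<0.2,\qquad \psi(11)>2,\qquad \psi(81)=16.2.
\]

Theorem \ref{lower}(iii) therefore applies. For every sufficiently large fixed $\Ec$, the same dam behaves as follows from this initial state as $\kappa\to0$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
rainfall & loss $V-v_i^\kappa$ & $\Nc(\alpha)$, $\alpha$ nearly optimal\\
\hline
Poisson, $c=0$ & at most $2.1\,\kappa$ & at most $3.1$\\
Hawkes, $c=0.01$ or $0.001$ & of exact order $\kappa^{2/3}$ & of exact order $\kappa^{-1/3}$\\
\hline
\end{tabular}
\end{center}

\section{Concluding Remarks}\label{conclusion}

Under (A1)--(A3), $2/3$ is the largest exponent for which the loss of every dam in the model is bounded by a constant times that power of $\kappa$. No general description of optimal policies can bound the number of switches between storms independently of $\kappa$. The lower bound applies to arbitrarily weak self-excitation, although the required power depends on $c$. Indeed, if $\psi(x_0)\le mb<\min(\psi(x_0+z_1),\psi(x_1-z_2))$ and $x<x_1-z_2$, the condition of Theorem \ref{lower}(iii) can be met for every sufficiently small $c>0$.

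These results do not contradict the computations of \cite{DGLS}, which use one fixed power, a large switching cost and a minimal outflow. Our increasing rule curve governs the turbine, whereas the decreasing threshold computed there governs the spillway. We have not estimated $\Ec_0$ or identified a leading constant for the loss. We have also not treated a positive minimal outflow, storm sizes with atoms, or the lower bound when $cm\ge\rho$.

\end{document}
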